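\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,bm,fullpage}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{{\sf T}}
\newcommand{\cL}{\mathcal L}
\newcommand{\hL}{\widehat{\mathcal L}_n}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\bX}{\bm X}
\newcommand{\bu}{\bm u}
\newcommand{\bv}{\bm v}
\newcommand{\bw}{\bm w}
\newcommand{\bbeta}{\bm\beta}
\newcommand{\obeta}{\bar{\bm\beta}}
\newcommand{\hbeta}{\widehat{\bm\beta}_{\alpha_n}}
\newcommand{\bDelta}{\bm\Delta}
\newcommand{\bSigma}{\bm\Sigma}
\newcommand{\bGamma}{\bm\Gamma}
\newcommand{\norm}[1]{\|#1\|}
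\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{An Elementary Consistency Proof for the Smoothing Approach to High Dimensional Generalized Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The generalized regression model ties a response $Y$ to an index $\bX^\T\bbeta^*$, $\bX\in\R^d$, through an unknown monotone link. Han, Ji, Ji and Wang proved that a smoothed and $\ell_1$-penalized maximum rank correlation estimator is consistent for $\bbeta^*$ in high dimensions. This article gives a short, elementary proof of their theorem. Because the empirical loss is bounded, its assumed local convexity makes it Lipschitz, with a constant free of both the dimension and the smoothing parameter. It then suffices to control the loss on one lattice, which takes only Hoeffding's inequality and a geometric series. The proof uses no restricted strong convexity, cone condition, concentration of the gradient, or empirical process theory. It gives the rate $(s_n\log d/n)^{1/6}$ at sparsity $s_n$, and it shows that the uniform convergence hypothesis of the original theorem can be deleted.
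\end{abstract}

\section{Introduction}

Rank-based methods estimate regression coefficients without specifying the link function or the law of the noise. Their natural setting is the generalized regression model of \citet{han1987},
\begin{equation}\label{eq:model}
Y=D\circ\Lambda(\bX^\T\bbeta^*,\epsilon),\qquad Y,\epsilon\in\R,\quad \bX,\bbeta^*\in\R^d .
\end{equation}
The unknown function $D$ is nondecreasing and non-degenerate, the unknown function $\Lambda$ increases strictly in each argument, and $\epsilon$ is independent of $\bX$. For $d$ possibly far larger than the sample size $n$, \citet{hjjw} estimate $\bbeta^*$ by smoothing the rank correlation between $Y$ and $\bX^\T\bbeta$ at a scale $1/\alpha_n$ and adding an $\ell_1$ penalty. Their main theorem, in Section 4.3 of that paper, states that stationary points near $\bbeta^*$ exist and are consistent. We give a simpler proof of it.

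\subsection{Existing works on generalized regression}

In fixed dimension, \citet{han1987} proved consistency of the maximum rank correlation estimator, and \citet{sherman1993} obtained its limit law from a quadratic expansion and U-process theory. \citet{fan2020} treat the unpenalized estimator when $d$ grows slowly with $n$.

The only proof we know of the theorem considered here is the original one. After bounding the smoothing bias, it handles the stochastic error in three stages. It first extends the M-estimation theorem of \citet{negahban2012}, with its cone condition, to constrained problems. It then bounds the sup-norm of the empirical gradient by concentration for subgaussian U-statistics. Finally, it derives restricted strong convexity from expansions of the population loss. This last stage involves a quantity $\kappa_n$, the expected supremum of the absolute centered loss over a cone, and the theorem assumes that $\kappa_n\to0$.

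\subsection{Overview of key results}

We replace these stages by two observations.

First, a union bound controls the centered loss simultaneously at all points of a lattice of mesh $\sqrt{\log d/n}$, if the permitted deviation grows linearly with the $\ell_1$ distance from a base point. The penalty absorbs exactly such a term.

Secondly, the empirical loss takes values in $[-1,0]$, and the theorem assumes that it is convex on a ball of constant radius. Its gradient is therefore bounded in $\ell_2$ on the ball of half that radius, however large $d$ and $\alpha_n$ are. So the lattice bound extends to this whole ball by rounding.

The theorem follows on comparing the objective at the estimator with the objective at the base point. The result is somewhat stronger than the original, since $\kappa_n$ disappears from both the hypotheses and the rate.

\subsection{Other related works}

The individual devices have precedents. Matching an $\ell_1$ penalty with summable weights on a lattice comes from the minimum description length literature; see \citet{barron2008} and \citet{chatterjee2014}, which build on \citet{barron1991}. \citet{chatterjee2014} pass to the lattice by random rounding and a second order expansion of the likelihood, whereas our rounding is deterministic. That bounded convex functions are locally Lipschitz is classical \citep[Section 10]{rockafellar1970}, and convexity has long been used in fixed dimension to make pointwise convergence uniform \citep{pollard1991}. Our final step is the usual basic inequality for the lasso, localized by convexity as in \citet{vandegeer2007}. The contribution here is to combine these devices through the dimension-free Lipschitz bound.

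The standard analysis of Lipschitz losses with an $\ell_1$ penalty relies on symmetrization, contraction, and concentration of suprema \citep{vandegeer2007,vandegeer2008}. Nonconvex losses are studied by \citet{loh2017} under local restricted strong convexity, and by \citet{beyhum2022} through empirical process bounds. None of these tools is needed below.

\subsection{Paper organization}

Section \ref{sec:method} defines the estimator. Section \ref{sec:theory} treats the approximation error and the stochastic error, and then states the theorem. Section \ref{sec:discussion} comments on the assumptions. The appendix contains all proofs.

\subsection{Notation}

We take $n,d\ge2$ and $\sign(0)=0$. The symbols $\norm{\cdot}_1$ and $\norm{\cdot}_2$ denote the usual norms, and $\norm{\cdot}_0$ counts nonzero entries. The parameter space is $\Theta:=\{\bbeta\in\R^d:\beta_1=1\}$, and $B(\bbeta,r)$ is the closed Euclidean ball in $\Theta$ with center $\bbeta$ and radius $r$. Derivatives, interiors and local minima are understood within $\Theta$. Constants do not depend on $n$, $d$ or $s_n$, and the value of $C$ may change from line to line. By $a_n\asymp b_n$ we mean that $a_n/b_n$ lies between two positive constants for large $n$.

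\section{Problem setup and methods}\label{sec:method}

Let $(Y_i,\bX_i)$, $i=1,\ldots,n$, be independent draws from \eqref{eq:model}, normalized so that $\bbeta^*\in\Theta$. The model may change with $n$. Put $\tilde S_{ii'}:=\sign(Y_i-Y_{i'})$ and $Z_{ii'}(\bbeta):=(\bX_i-\bX_{i'})^\T\bbeta$. Given continuous distribution functions $F_{ii'}$ and numbers $\alpha_n,\lambda_n>0$, the loss and the objective of \citet{hjjw} are
\begin{equation}\label{eq:objective}
\hL(\bbeta):=-\binom n2^{-1}\sum_{i<i'}F_{ii'}\big(\alpha_n\tilde S_{ii'}Z_{ii'}(\bbeta)\big),
\qquad
Q_n(\bbeta):=\hL(\bbeta)+\lambda_n\sum_{j=2}^d|\beta_j| .
\end{equation}
Note that $-1\le\hL\le0$. The estimator $\hbeta$ is a stationary point of $Q_n$, that is, a point of $\Theta$ at which $-\nabla\hL$ is a subgradient of the penalty. When $\hL$ is differentiable, every local minimizer is stationary.

The smoothed and unsmoothed population losses are
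\[
\cL_n(\bbeta):=\E\hL(\bbeta),\qquad
\cL(\bbeta):=-\tfrac12-\tfrac12\,\E\big[\tilde S_{12}\sign Z_{12}(\bbeta)\big].
\]
\citet{hjjw} write these with the indicator of $Y_1>Y_2$. The two forms agree even when ties occur, because exchanging two tied observations reverses the sign of $Z_{12}$.

\section{Theory}\label{sec:theory}

Assumptions {\bf (A0)}--{\bf (A6)} below are those of \citet{hjjw}, with the same labels. We introduce them as they are needed.

\subsection{Approximation error}

\begin{itemize}
\item[] {\bf (A1).} In Model \eqref{eq:model}, the $\bX_i$ are i.i.d.\ $N_d(\bm\mu,\bSigma)$. The $\epsilon_i$ are i.i.d., absolutely continuous, and independent of the $\bX_i$.
\item[] {\bf (A2).} There are constants $C_1,C_2>0$ with $F_{ii'}(-u)=1-F_{ii'}(u)\le C_1e^{-C_2u}$ for all $u\ge0$.
\item[] {\bf (A3).} The Hessian $\bGamma:=\nabla^2\cL(\bbeta^*)$ exists, and its eigenvalues lie between two positive constants.\footnote{The Hessian is taken in the free coordinates $2,\ldots,d$. The full $d\times d$ Hessian is singular, since $\cL$ is invariant under positive scaling of $\bbeta$.}
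\item[] {\bf (A6).} The eigenvalues of $\bSigma$ lie in $[C_5^{-1},C_5]$ for a constant $C_5$.
\end{itemize}

The remaining assumptions refer to a radius $r(\gamma)$ within which $\cL$ grows quadratically. In fixed dimension its existence is Taylor's formula, as in \citet{sherman1993}. The familiar projection of a Gaussian design on the true index \citep[cf.][]{liduan1989} shows that the dimension plays no role.

\begin{proposition}\label{prop:radius}
Let {\bf (A1)}, {\bf (A3)} and {\bf (A6)} hold, and let $\gamma=\{\gamma_1,\gamma_2\}$ with $0<\gamma_1<1/2<\gamma_2$. There is a radius $r(\gamma)>0$, determined by $\gamma$, $C_5$ and the bivariate law of $(\bX^\T\bbeta^*,Y)$, such that for all $\bbeta\in B(\bbeta^*,r(\gamma))$,
\begin{equation}\label{eq:growth}
\gamma_1\lambda_{\min}(\bGamma)\norm{\bbeta-\bbeta^*}_2^2\le\cL(\bbeta)-\cL(\bbeta^*)\le\gamma_2\lambda_{\max}(\bGamma)\norm{\bbeta-\bbeta^*}_2^2 .
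\end{equation}
\end{proposition}

In the hypotheses of \citet{hjjw}, $r(\gamma)$ stands for a constant radius satisfying \eqref{eq:growth} for some constants $\gamma_1,\gamma_2>0$. We keep this meaning, and return to it in Section \ref{sec:discussion}. Write $\rho:=r(\gamma)$, fix a constant $0<c_0\le\gamma_1\lambda_{\min}(\bGamma)$, and let
\[
\obeta\in\operatorname*{argmin}_{\bbeta\in B(\bbeta^*,\rho)}\cL_n(\bbeta).
\]
This nonrandom vector is called $\bbeta^*_{r(\gamma),\alpha_n}$ in their paper. The next lemma is their bias estimate, in a form that we prove directly.

\begin{lemma}\label{lem:bias}
Under {\bf (A1)}--{\bf (A3)} and {\bf (A6)}, every $\bbeta\in B(\bbeta^*,\rho)$ satisfies
\[
c_0\norm{\bbeta-\bbeta^*}_2^2\le\cL_n(\bbeta)-\cL_n(\obeta)+C\alpha_n^{-1}.
\]
In particular, $\norm{\obeta-\bbeta^*}_2^2\le C\alpha_n^{-1}$.
\end{lemma}

\subsection{Stochastic error}

Our aim is to replace $\cL_n$ by $\hL$ in Lemma \ref{lem:bias}. Define a mesh, a tolerance, and a lattice by
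\[
\eta:=\sqrt{\log d/n},\qquad \tau:=\eta/\lambda_n,\qquad \cG:=\{\bv\in\eta\Z^d:v_1=0\}.
\]
The only concentration estimate in the proof is the following one.

\begin{lemma}\label{lem:lattice}
The event
\[
\cE_n:=\Big\{\,\big|\hL(\obeta+\bv)-\cL_n(\obeta+\bv)\big|\le\tau+\lambda_n\norm{\bv}_1\ \text{ for all }\bv\in\cG\,\Big\}
\]
has probability at least $1-2e^2d^{-1/(2\lambda_n^2)}$.
\end{lemma}

Two further assumptions let us leave the lattice.

\begin{itemize}
\item[] {\bf (A4).} The $F_{ii'}$ are twice differentiable, with $|F_{ii'}'|\le C_3$ for a constant $C_3$.
\item[] {\bf (A5).} For a constant $C_4>1$, the matrix $\nabla^2\hL$ is positive semidefinite throughout $B(\obeta,C_4\rho)$.
\end{itemize}

We use these only to know that $\hL$ is differentiable and convex on $B(\obeta,C_4\rho)$.

\begin{lemma}\label{lem:round}
Let {\bf (A1)}--{\bf (A6)} hold, and suppose $\norm{\obeta-\bbeta^*}_2\le\rho/2$. On $\cE_n$, every $\bbeta\in B(\obeta,\rho/2)$ satisfies
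\[
c_0\norm{\bbeta-\bbeta^*}_2^2\le\hL(\bbeta)-\hL(\obeta)+\lambda_n\norm{\bbeta-\obeta}_1+C(\alpha_n^{-1}+\tau).
\]
\end{lemma}

\subsection{Main results}

Sparsity enters only at the last step, and it is not required of $\bbeta^*$ itself.

\begin{itemize}
\item[] {\bf (A0).} $\norm{\obeta}_0\le s_n$.
\end{itemize}

\begin{theorem}\label{thm:main}
Let {\bf (A0)}--{\bf (A6)} hold with $s_n\log d/n\to0$ and
\[
\alpha_n\asymp\{n/(s_n\log d)\}^{1/3},\qquad \lambda_n\asymp\alpha_n\sqrt{\log d/n}.
\]
Fix any constant $r$ with $0<r<C_4\,r(\gamma)$. Then $\P(\cE_n)\to1$, and for all large $n$ the following hold on $\cE_n$.
\begin{itemize}
\item[(i)] The objective $Q_n$ has a local minimizer, hence a stationary point, in $B(\bbeta^*,r)$.
\item[(ii)] Every stationary point $\hbeta$ of $Q_n$ in $B(\bbeta^*,r)$ satisfies
\[
\norm{\hbeta-\bbeta^*}_2\le C\Big(\frac{s_n\log d}{n}\Big)^{1/6}.
\]
\end{itemize}
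Thus $\norm{\hbeta-\bbeta^*}_2\to0$ in probability, whether $d$ is fixed or grows with $n$.
\end{theorem}

\begin{remark}
Theorem \ref{thm:main} contains the main theorem of \citet{hjjw}. Their statement assumes in addition that $\kappa_n\to0$, and their proof gives the rate $(s_n\log d/n)^{1/6}+\kappa_n^{1/2}$. The order of $\lambda_n$ is the one they set in their Section 4.2.2. The constants implicit in $\alpha_n$ and $\lambda_n$ are arbitrary.
\end{remark}

\begin{remark}
Assumption {\bf (A5)} is a property of the sample. Lemma \ref{lem:lattice} does not use it, and the rest of the argument is deterministic. So (i) and (ii) hold for each sample in $\cE_n$ that satisfies {\bf (A5)}, and for consistency it suffices that {\bf (A5)} hold with probability tending to one.
\end{remark}

\section{Discussions}\label{sec:discussion}

Like the original proof, ours takes the local convexity {\bf (A5)} as given. It is a strong assumption when $d$ is large, and we do not address when it holds. Nor do we claim that the exponent $1/6$ is optimal.

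We end with a comment on the radius $r(\gamma)$, which is not needed for the proof. Proposition \ref{prop:radius} yields a constant radius whenever the law of $(\bX^\T\bbeta^*,Y)$ stays fixed, however $d$, $\bSigma$ and $\bbeta^*$ vary. If that law changes arbitrarily with $n$, constancy of the radius has to be read as part of {\bf (A0)} and {\bf (A5)}, in the original theorem as well as here, because {\bf (A3)} does not imply it.

To see this, take $\bSigma=\mathbf I$, $\bbeta^*=(1,0,\ldots,0)^\T$ and $Y=\max(\epsilon,0)\exp(\bX^\T\bbeta^*)$. This is \eqref{eq:model} with $D(y)=\max(y,0)$, where $\Lambda(u,x)$ equals $xe^u$ for $x>0$ and $(x-1)e^{-u}$ for $x\le0$. Let $\P(\epsilon>0)=p$, and let $\log\epsilon\sim N(0,p^4)$ given $\epsilon>0$. Pairs containing a zero response contribute nothing to $\E[\tilde S_{12}\sign Z_{12}(\bbeta)]$, so the arcsine formula for Gaussian signs gives
\[
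\cL(\bbeta)=-\frac12-\frac{p^2}{\pi}\arcsin\frac{1}{\norm{\bbeta}_2\sqrt{1+p^4}},\qquad \bGamma=\frac1\pi\,\mathbf I .
\]
As $p=p_n\to0$, Assumption {\bf (A3)} holds while $\cL\to-1/2$ uniformly, so \eqref{eq:growth} fails on every ball of constant radius.

Even so, if the assumptions are stated with a varying radius $\rho_n\le1$, which Proposition \ref{prop:radius} always supplies, any stationary points in $B(\bbeta^*,\rho_n)$ remain consistent. This is trivial along subsequences with $\rho_n\to0$, and our proof applies unchanged along subsequences with $\inf\rho_n>0$.

\appendix
\section*{Appendix}

\section{Proofs}

Apart from calculus and the basic facts of probability, we use one outside result, Hoeffding's lemma \citep{hoeffding1963}: if $\xi$ has mean zero and takes values in an interval of length one, then $\E e^{t\xi}\le e^{t^2/8}$ for all real $t$.

\subsection{Proof of Proposition \ref{prop:radius}}

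\begin{proof}
Let $Z:=Z_{12}(\bbeta^*)$, let $N$ be a copy of $Z$ independent of $(Z,\tilde S_{12})$, and set
\[
g(x):=\tfrac12\,\E\big[\tilde S_{12}\{\sign Z-\sign(Z+xN)\}\big].
\]
This function is even, vanishes at $0$, and is determined by the law of $(\bX^\T\bbeta^*,Y)$.

Given $\bDelta\ne\bm0$ with $\Delta_1=0$, write $\bDelta=a\bbeta^*+\bu$ with $\bu^\T\bSigma\bbeta^*=0$, and let $b:=(\bu^\T\bSigma\bu/\bbeta^{*\T}\bSigma\bbeta^*)^{1/2}>0$. Since $\norm{\bbeta^*}_2\ge1$,
\begin{equation}\label{eq:ab}
a^2+b^2=\bDelta^\T\bSigma\bDelta/\bbeta^{*\T}\bSigma\bbeta^*\le C_5^2\norm{\bDelta}_2^2 .
\end{equation}
By {\bf (A1)}, $\bX_i^\T\bu$ is independent of $(\bX_i^\T\bbeta^*,Y_i)$. We may therefore take $N=Z_{12}(\bu)/b$, which gives
\[
\cL(\bbeta^*+t\bDelta)-\cL(\bbeta^*)=g\Big(\frac{tb}{1+ta}\Big)\qquad\text{whenever }1+ta>0 .
\]
By {\bf (A3)}, $g$ is thus twice differentiable at $0$. Evenness gives $g'(0)=0$, and so $g''(0)b^2=\bDelta^\T\bGamma\bDelta>0$. For $|a|<1$, taking $t=1$ and $x:=b/(1+a)$ yields
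\[
\frac{\cL(\bbeta^*+\bDelta)-\cL(\bbeta^*)}{\bDelta^\T\bGamma\bDelta}=\frac{g(x)}{g''(0)x^2}\cdot\frac1{(1+a)^2}.
\]
The right side tends to $1/2$ as $(a,b)\to(0,0)$. By \eqref{eq:ab}, it lies in $[\gamma_1,\gamma_2]$ once $\norm{\bDelta}_2$ is below a threshold depending only on $\gamma$, $C_5$ and $g$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:bias}}

\begin{proof}
By {\bf (A2)}, for $\sigma\in\{-1,0,1\}$ and $z\in\R$,
\[
\big|F_{ii'}(\alpha_n\sigma z)-\tfrac12(1+\sigma\sign z)\big|\le C_1e^{-C_2\alpha_n|z|}.
\]
For $\bbeta\in\Theta$, the Gaussian variable $Z_{ii'}(\bbeta)$ has variance at least $2/C_5$, so its density is bounded by a constant. Integrating gives $|\cL_n-\cL|\le C\alpha_n^{-1}$ on $\Theta$. Hence \eqref{eq:growth} implies
\[
c_0\norm{\bbeta-\bbeta^*}_2^2\le\cL_n(\bbeta)-\cL_n(\bbeta^*)+C\alpha_n^{-1}\qquad\text{on }B(\bbeta^*,\rho).
\]
The first claim follows because $\cL_n(\obeta)\le\cL_n(\bbeta^*)$. For the second, take $\bbeta=\obeta$.
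\end{proof}

\subsection{Proof of Lemma \ref{lem:lattice}}

\begin{proof}
We first recall the argument of \citet[Section 5]{hoeffding1963}, since the kernels $F_{ii'}$ may depend on the pair. Fix $\bbeta$ and let $m:=\lfloor n/2\rfloor$. Each choice of $m$ disjoint pairs gives $m$ independent summands of $\hL(\bbeta)$, with values in $[-1,0]$, and $\hL(\bbeta)$ is the average of their mean over all choices. Jensen's inequality and Hoeffding's lemma give $\E\exp[t\{\hL(\bbeta)-\cL_n(\bbeta)\}]\le e^{t^2/(8m)}$. By Markov's inequality, for $x>0$,
\[
\P\big(|\hL(\bbeta)-\cL_n(\bbeta)|>x\big)\le2e^{-2mx^2}\le2e^{-nx^2/2}.
\]

Apply this with $\bbeta=\obeta+\bv$ and $x=\tau+\lambda_n\norm{\bv}_1$. The definitions of $\eta$ and $\tau$ give
\[
\frac{nx^2}2\ge\frac{n\tau^2}2+n\tau\lambda_n\norm{\bv}_1=\Big(\frac1{2\lambda_n^2}+\frac{\norm{\bv}_1}{\eta}\Big)\log d .
\]
The union bound over $\cG$ finishes the proof, because
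\[
\sum_{\bv\in\cG}d^{-\norm{\bv}_1/\eta}=\Big(\sum_{k\in\Z}d^{-|k|}\Big)^{d-1}=\Big(1+\frac2{d-1}\Big)^{d-1}\le e^2 .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:round}}

\begin{proof}
Let $B_0:=B(\obeta,\rho/2)$, which is contained in $B(\bbeta^*,\rho)$. For $\bbeta\in B_0$ and a unit vector $\bu$ with $u_1=0$, convexity and $-1\le\hL\le0$ give
\[
\tfrac\rho2\,\langle\nabla\hL(\bbeta),\bu\rangle\le\hL(\bbeta+\tfrac\rho2\bu)-\hL(\bbeta)\le1 .
\]
Consequently the function
\[
\psi(\bbeta):=c_0\norm{\bbeta-\bbeta^*}_2^2-\hL(\bbeta)+\hL(\obeta)
\]
is Lipschitz on $B_0$ for $\norm{\cdot}_2$, with the constant $K:=2c_0\rho+2/\rho$.

Given $\bbeta\in B_0$, round each coordinate of $\bbeta-\obeta$ toward zero to a multiple of $\eta$. Call the result $\bv\in\cG$ and the remainder $\bw$. Then
\[
\obeta+\bv\in B_0,\qquad \norm{\bv}_1+\norm{\bw}_1=\norm{\bbeta-\obeta}_1,\qquad \norm{\bw}_2^2\le\eta\norm{\bw}_1=\tau\lambda_n\norm{\bw}_1 .
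\]
Lemma \ref{lem:bias}, together with the bounds in $\cE_n$ at $\bv$ and at $\bm0$, gives
\[
\psi(\obeta+\bv)\le\lambda_n\norm{\bv}_1+2\tau+C\alpha_n^{-1}.
\]
The Lipschitz bound and the inequality of arithmetic and geometric means give
\[
\psi(\bbeta)-\psi(\obeta+\bv)\le K\sqrt{\tau\lambda_n\norm{\bw}_1}\le\lambda_n\norm{\bw}_1+K^2\tau/4 .
\]
Adding the last two displays proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Let $\delta:=(s_n\log d/n)^{1/6}\to0$. The choices of $\alpha_n$ and $\lambda_n$ give
\[
\alpha_n^{-1}\asymp\tau\asymp\delta^2,\qquad \lambda_n\sqrt{s_n}\asymp\delta .
\]
As $\bar\beta_1=1$ forces $s_n\ge1$, we have $\lambda_n\to0$, and so $\P(\cE_n)\to1$ by Lemma \ref{lem:lattice}. Lemma \ref{lem:bias} gives $\norm{\obeta-\bbeta^*}_2\le C\delta$. For large $n$, therefore, Lemma \ref{lem:round} applies and $B(\bbeta^*,r)\subset B(\obeta,C_4\rho)$. We work on $\cE_n$ and consider the set
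\[
M:=\{\bbeta\in B(\obeta,C_4\rho):Q_n(\bbeta)\le Q_n(\obeta)\},
\]
which contains $\obeta$ and is convex by {\bf (A5)}.

Let $\bbeta=\obeta+\bDelta\in M$ with $\norm{\bDelta}_2\le\rho/2$. Then
\[
\hL(\bbeta)-\hL(\obeta)+\lambda_n\norm{\bDelta}_1\le\lambda_n\sum_{j=2}^d\big(|\bar\beta_j|-|\beta_j|+|\Delta_j|\big)\le2\lambda_n\sqrt{s_n}\,\norm{\bDelta}_2 .
\]
The second inequality uses {\bf (A0)}: the $j$th term vanishes if $\bar\beta_j=0$ and is at most $2|\Delta_j|$ otherwise. Lemma \ref{lem:round} now gives
\[
\norm{\bDelta}_2^2\le2\norm{\bbeta-\bbeta^*}_2^2+2\norm{\obeta-\bbeta^*}_2^2\le C(\delta\norm{\bDelta}_2+\delta^2),
\]
whence $\norm{\bDelta}_2\le C\delta$. For large $n$ this is less than $\rho/2$, so $M$ has no point at distance exactly $\rho/2$ from $\obeta$. By convexity it has none farther away. Hence
\begin{equation}\label{eq:M}
M\subset B(\obeta,C\delta).
\end{equation}

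A minimizer of $Q_n$ over the compact ball $B(\obeta,C_4\rho)$ lies in $M$. By \eqref{eq:M}, for large $n$ it is interior to that ball and belongs to $B(\bbeta^*,r)$, which proves (i). By convexity, any stationary point in $B(\bbeta^*,r)$ minimizes $Q_n$ over $B(\obeta,C_4\rho)$, so it also lies in $M$. Now \eqref{eq:M} and $\norm{\obeta-\bbeta^*}_2\le C\delta$ prove (ii).
\end{proof}

\end{document}
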